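\documentclass[12pt,twoside]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{prop}{Proposition}[section]
\newtheorem{LM}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\NTw}{NT^{\geq}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Classifying Average Running Times for Linear Loop Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long a linear loop program runs on average. Our programs have rational coefficients, one affine update, and a conjunction of strict affine inequalities as loop condition. Nothing is assumed about the eigenvalues or the Jordan form of the update. For Gaussian inputs, and for a large class of other densities, we prove that it is decidable whether the expected number of iterations is finite. When it is infinite, the expected number of iterations under a time-out $k$ is $\Theta(k)$, $\Theta(\log k)$, $\Theta(\log\log k)$, or of the order of a further iterate of the logarithm. Every iterate occurs, and the number of logarithms is computable. For homogeneous programs that terminate on all integer inputs, the same classification gives the average running time over the integer points of $[-M,M]^n$: it is bounded, or it is $\Theta(\log\cdots\log M)$. For homogeneous programs we also classify the tails of the running time, whose exponents can be transcendental, and we show that finiteness of the higher moments is decidable if Schanuel's conjecture holds.
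\end{abstract}

\section{Introduction}\label{intro}

A termination proof says that a loop stops, and a worst-case bound says how long this may take. Neither says how long it usually takes. Yet this is what matters when a loop is called many times, or when it is tested on random data with a time-out.

We study this question for the programs $\textsf{while}\ (Fx>b)\ \{x:=Ax+c\}$. Their termination is decidable over the reals~\cite{Tiwari}, the rationals~\cite{Braverman} and the integers~\cite{OSW,HOW}; see \cite{survey} for a survey. Rebiha, Moura and Matringe~\cite{RMM} proposed to go further and to analyze the \emph{input data} of such a program. They introduced the set of asymptotically non-terminating ($ANT$) values and computed it when the spectrum of $A$ is real. The program terminates outside this set. Their analysis does not say how the running time is distributed over the inputs.

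Later quantitative work deals with the worst case~\cite{HFG,FGGL,constraint}. Expected running times have been studied mainly for programs that toss coins, where finiteness is undecidable in general~\cite{KK} and decidable for a class of simple randomized loops~\cite{MG}. Averages over the inputs are known for individual algorithms, such as the subtractive gcd algorithm~\cite{YK}. To our knowledge, no decision procedure for the average case was available for linear loop programs, even with a real spectrum.

There are two obstacles. First, the inputs that survive $k$ iterations form a polyhedron with more and more facets. The limit of these polyhedra need not be semi-algebraic~\cite{DX}, and testing membership in it leads to hard questions of Diophantine approximation~\cite{OW}. Second, the expected running time is the sum of the measures of these polyhedra. We will see that the terms of this series can behave like $k^{-a}$ with $a$ transcendental, or like $1/(k\log k\log\log k)$.

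Let $T$ be the number of iterations, and put $L_0(k)=k$ and $L_{j+1}(k)=\log L_j(k)$. All programs have rational coefficients. In the following summary the random input is Gaussian; Definition~\ref{admissible} gives the general condition.

\smallskip
\noindent\textbf{Decidability of finite expected running time}:\\
\noindent $\bullet$ For affine programs it is decidable whether $\Ex[T]<\infty$. If $\Ex[T]=\infty$, then for a computable integer $r\geq 0$,
\[
\Pr[T>k]=\Theta\Big(\frac{1}{L_0(k)\cdots L_{r-1}(k)}\Big)
\quad\text{and}\quad \Ex[\min(T,k)]=\Theta(L_r(k)).
\]
Every $r$ occurs. See Theorem~\ref{main}, which is unconditional and holds for every spectrum.

\smallskip
\noindent\textbf{Average-case analysis over the integers}:\\
\noindent $\bullet$ Let a homogeneous program ($b=0$, $c=0$) terminate on all integer inputs. Its average running time over $\Z^n\cap[-M,M]^n$ is $O(1)$ or $\Theta(L_r(M))$ with $r\geq1$, and we can compute which. In particular, the average is at most linear in the bit length of the input. See Theorem~\ref{integer}.

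\smallskip
\noindent\textbf{Tails and higher moments}:\\
\noindent $\bullet$ Let a homogeneous program terminate almost surely. Then $T$ is bounded, or $\Pr[T>k]$ equals $e^{-\alpha k+o(k)}$ with $\alpha>0$, or it equals $k^{-a+o(1)}$ with $a\geq 1$. See Theorem~\ref{tails}.\\
\noindent $\bullet$ For homogeneous programs and rational $p>0$, finiteness of $\Ex[T^p]$ is decidable under Schanuel's conjecture. An algorithm for $p=2$ would already decide equalities between ratios of logarithms of rational numbers. See Theorem~\ref{moments} and Proposition~\ref{hard}.

\begin{ex}\label{motiv}\emph{(Motivating Example)} Consider the program
\begin{verbatim}
while(x>0 && y>0 && z+y>0 && w>0){
  x:=2(x-y);  y:=2y;  z:=z-w;}
\end{verbatim}
It terminates on every real input. On integer inputs bounded by $M$, its worst-case running time is $M$ and its average running time is $\Theta(\log\log M)$. Without the last two conditions the average is $\Theta(\log M)$. With all four conditions but without the two factors $2$, it is $O(1)$. The three programs have the same worst case, and their $ANT$ sets are all empty.\qed
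\end{ex}

Section~\ref{prelim} fixes the notation and lists the classical results we use. Section~\ref{survival} turns the problem into a question on volumes of cones. Section~\ref{complex} reduces it to positive eigenvalues and continuous time. Section~\ref{order} presents the algorithm. Sections~\ref{decid} and~\ref{ints} give the results for random real inputs and for integer inputs. Section~\ref{higher} treats tails and higher moments. Section~\ref{discus} discusses related work and Section~\ref{conclusion} concludes. All proofs are in the Appendix.

\section{Convexity and Linear Loop Programs}\label{prelim}

We write $f\lesssim g$ if $f\leq Cg$ for all large values of the main parameter, where $C$ depends only on the program and the input density. We write $f\asymp g$ if $f\lesssim g\lesssim f$. Our algorithms never need these constants. We abbreviate $L_j(k)$ to $L_j$, and an empty product is $1$. The closed Euclidean unit ball is denoted by $B$.

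\begin{df}
The \emph{affine program} $P(A,F,b,c)$ is $\textsf{while}\ (Fx>b)\ \{x:=Ax+c\}$, where $x\in\R^n$, the data $A,F,b,c$ are rational, and $F$ has at least one row. It is \emph{homogeneous} if $b=0$ and $c=0$. Let $x^{(j)}$ be the $j$-th iterate of $x$ under the update. The \emph{running time} $T(x)$ is the least $j\geq 0$ for which $Fx^{(j)}>b$ fails, or $\infty$. We put
\[
D_k=\{x: Fx^{(j)}\geq b\ \text{ for } 0\leq j\leq k\},\qquad \NTw=\bigcap_k D_k .
\]
\end{df}

Thus $\NTw$ is the closed convex set of inputs that do not terminate when the inequalities are made weak. For a homogeneous program it contains $0$. As in~\cite{RMM}, an input $x$ is $ANT$ if $Fx^{(j)}>b$ for all large $j$. Some iterate of an $ANT$ value is non-terminating.

We use the following known facts.

\begin{itemize}
\item[(F1)] \emph{Convex sets}~\cite{Schneider}. Let $K\subseteq B\subset\R^d$ be non-empty, compact and convex. Up to factors depending only on $d$, the volume of $K$ equals the largest volume of a simplex in $K$, and $K$ contains a ball of radius $\vol K$. For $\eps\leq 1$, the $\eps$-neighborhood of $K$ has volume at most $\vol K+O(\eps)$.
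\item[(F2)] \emph{Gordan's alternative}. For real linear forms $\ell_1,\dots,\ell_m$, either all of them are positive at some point, or $\sum c_i\ell_i=0$ for some $c_i\geq0$, not all zero.
\item[(F3)] \emph{P\'olya's theorem}~\cite{Polya}. If $p\in\R[X]$ is positive on $[0,\infty)$ and $\gamma>0$, then all coefficients of $(\gamma+X)^l p$, up to its degree, are positive for all large $l$.
\item[(F4)] \emph{Semi-algebraic geometry}~\cite{BCR}. The first-order theory of the real field is decidable. A non-negative semi-algebraic function of $H$ is, as $H\to\infty$, eventually zero or equivalent to $cH^{q}$ with $c>0$ and $q\in\Q$. If $f,g$ are continuous and semi-algebraic on a compact set, and $f$ vanishes wherever $g$ does, then $|f|\leq C|g|^{\gamma}$ for some $C,\gamma>0$ (\L ojasiewicz).
\item[(F5)] \emph{Blichfeldt's inequality}~\cite{Blichfeldt}. If the integer points of a compact convex set $K\subset\R^n$ do not lie in an affine hyperplane, their number is at most $n!\vol K+n$.
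\item[(F6)] \emph{Termination}~\cite{Tiwari,Braverman}. It is decidable whether $\NTw$ is empty, and whether a homogeneous program terminates on all of $\Z^n$.
\end{itemize}
The last fact is needed only in Section~\ref{higher}.
\begin{itemize}
\item[(F7)] The real exponential field $\R_{\exp}$ is o-minimal~\cite{Wilkie}, so each definable function of one variable is eventually continuous and monotone. Its theory is decidable if Schanuel's conjecture holds~\cite{MW}. The Pfaffian closure of the real field is an o-minimal expansion of $\R_{\exp}$ in which antiderivatives of continuous definable functions are definable~\cite{Speissegger}. Each function of one variable definable in it is eventually bounded by an iterate of $\exp$~\cite{LMS}.
\end{itemize}

\section{The Survival Probability}\label{survival}

\begin{df}\label{admissible}
A probability density $\varphi$ on $\R^n$ is \emph{admissible} for a program if:\\
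\noindent $\bullet$ $\varphi(x)\leq C(1+|x|)^{-n-2}$ for some $C$ and all $x$;\\
\noindent $\bullet$ when $\NTw\neq\emptyset$, $\varphi$ is bounded below by a positive constant on a neighborhood of some point of $\NTw$.\\
For an input drawn with density $\varphi$, the \emph{survival probability} is $s(k)=\Pr[T>k]$.
\end{df}

Every Gaussian density is admissible for every program. For a homogeneous program, so is the uniform density on $[-1,1]^n$. Note that $\Ex[\min(T,k)]=\sum_{j<k}s(j)$.

We homogenize as in~\cite{RMM}, with
\[
A'=\begin{bmatrix}A&c\\0&1\end{bmatrix},\qquad F'=\begin{bmatrix}F&-b\\0&1\end{bmatrix},
\]
and we call the new coordinate $x_0$. The program is \emph{degenerate} if $F'A'^j$ has a zero row for some $j$, or equivalently for $j=n+1$. In that case $T\leq n+1$. Otherwise $\{T>k\}$ is the interior of $D_k$, and the two sets have the same measure.

\begin{df}
A \emph{nest} is a decreasing sequence $(C_k)$ of closed convex cones in a Euclidean space. Its \emph{volume} is $v(k)=\vol(C_k\cap B)$, and its \emph{limit} is $C_\infty=\bigcap_k C_k$. The nest of a pair of matrices $(A,F)$ is given by $C_k=\{x:FA^jx\geq0\text{ for }0\leq j\leq k\}$.
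\end{df}

\begin{prop}\label{tocones}
Consider a non-degenerate program with an admissible density, and let $(C_k)$ be the nest of $(A',F')$. Then
\[
s(k)\lesssim v(k)\cdot\max\{x_0:(x,x_0)\in C_k\cap B\}.
\]
If $\NTw\neq\emptyset$, then $s(k)\asymp v(k)$, and the codimension of $\NTw$ in $\R^n$ equals that of the span of $C_\infty$ in $\R^{n+1}$.\qed
\end{prop}

We will show that the nest of a rational pair is always of one of the following two kinds.

\begin{df}\label{kinds}
A nest is \emph{summable} if $\sum_k v(k)<\infty$. It has \emph{order $r$} if:\\
1) $v(k)\asymp 1/(L_0\cdots L_{r-1})$;\\
2) the span of $C_\infty$ has codimension $r$;\\
3) when $r\geq1$, all points of $C_k\cap B$ are at distance $O(1/L_{r-1})$ from this span.
\end{df}

\begin{df}
Two nests $(C_k)$ and $(C'_k)$ in the same space are \emph{equivalent} if there are invertible linear maps $G,G'$ and an integer $k_0\geq0$ such that $GC_{k+k_0}\subseteq C'_k$ and $G'C'_{k+k_0}\subseteq C_k$ for all $k$.
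\end{df}

\begin{LM}\label{transfer}
The volumes of equivalent nests satisfy $v(k+k_0)\lesssim v'(k)$ and $v'(k+k_0)\lesssim v(k)$. If one of the nests is summable, or has order $r$, then the same holds for the other.\qed
\end{LM}

\section{Survival and Complex Eigenvalues}\label{complex}

Non-real eigenvalues can be discarded when deciding termination over the reals~\cite{Tiwari,RMM}. They cannot be discarded here, because they change the volumes. We show that they can be replaced by their absolute values. First we remove the eigenvalue $0$.

\begin{LM}\label{singular}
From a rational pair $(A,F)$ one can compute a rational pair $(\tilde A,\tilde F)$ with an equivalent nest and with $\tilde A$ invertible.\qed
\end{LM}

\begin{df}
A \emph{real flow} consists of a decomposition $E=E_1\oplus\dots\oplus E_\nu$ into non-zero \emph{blocks}, numbers $\rho_1>\dots>\rho_\nu>0$, a nilpotent map $N$ preserving each block, and finitely many linear forms $g_i$, called \emph{guards}. All these data are real algebraic. For $x=\sum_a x_a$ with $x_a\in E_a$, we put
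\[
P_i(y,t)=g_i(e^{tN}y),\qquad u_i(x,t)=\sum_{a=1}^{\nu}\rho_a^{\,t}\,P_i(x_a,t).
\]
The nest of the flow is $\Gamma_k=\{x: u_i(x,t)\geq 0\text{ for all } i \text{ and all real } t\in[0,k]\}$.
\end{df}

Each $P_i$ is linear in $y$ and polynomial in $t$. A change of norm affects only constants, so we take the blocks to be orthogonal.

\begin{thm}\label{toflow}
From a rational pair $(A,F)$ one can compute a real flow whose nest is equivalent to that of $(A,F)$.\qed
\end{thm}

The idea is to replace an input by a fixed positive combination of its first iterates. This preserves survival, up to a bounded loss of time. By P\'olya's theorem the combination can be chosen so that the new input survives at non-integer times too, and whatever the phases of its oscillating components.

\begin{ex}
Take $\textsf{while}\ (x+y>0)\ \{(y,z):=(y-z,\,y+z)\}$, with eigenvalues $1$ and $1\pm i$. The construction gives the conditions $x\geq 0$, $x\pm2^{t/2}y\geq0$ and $x\pm 2^{t/2}z\geq0$. Hence $s(k)\asymp 2^{-k}$. Deleting the non-real eigenvalues would leave a program with $s(k)\asymp 1$.\qed
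\end{ex}

\section{Automatic Computation of the Order}\label{order}

\subsection{The case of one block}

Let $U$ be a block of a real flow, and let $I$ and $J$ be disjoint sets of guards. Given a horizon $H\in[1,\infty]$, the \emph{window} of a guard is $[0,H]\cap\R$ if it is in $I$, and $[0,\infty)$ if it is in $J$. Put
\[
Q(H)=\{y\in U\cap B: P_i(y,t)\geq0 \text{ for all } i\in I\cup J \text{ and all } t \text{ in the window of } i\}.
\]
This is a semi-algebraic family of compact convex sets, decreasing to $Q(\infty)$. By (F1) and (F4), either $\vol Q(H)\asymp H^{-q}$ for a rational $q\geq0$, or the volume is eventually zero and we set $q=\infty$. We write $q=q(U,I,J)$.

The largest volume $\Delta(H)$ of a simplex in $Q(H)$ is first-order definable. The statement $q\leq p$, for a given rational $p$, says that $\Delta(H)\geq cH^{-p}$ for some $c>0$ and all $H\geq1$. The statement $q=\infty$ says that $\Delta$ has a zero. Both are therefore decidable.

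\begin{LM}\label{block}
\begin{enumerate}
\item[(a)] If $q>0$, there are a non-zero form $\ell$ on $U$ with $\ell\circ N=0$ and a constant $C$ with the following property. If $y\in U\cap B$, $t\geq1$, and $P_i(y,t)\geq-1/t$ for all $i\in I\cup J$, then $|\ell(y)|\leq C/t$. In particular, $q\geq1$.
\item[(b)] Let $q\in\{0,1\}$. The span $U'$ of $Q(\infty)$ is $U$ if $q=0$, and $\ker\ell$ if $q=1$. There are $c>0$ and, for large finite $H$, sets $Y(H)\subseteq U\cap 2B$ of volume at least $cH^{-q}$ such that, for $y\in Y(H)$, $i\in I\cup J$ and $t$ in the window of $i$,
\[
P_i(y,t)\geq
\begin{cases}
c&\text{if } g_i|_{U'}\neq0,\\
c/H&\text{if } g_i|_{U'}=0\text{ and } g_i|_U\neq 0.
\end{cases}
\]
\item[(c)] Let $q>1$. For $\eta>0$, let $Q(H,\eta)$ be the set of $y\in U\cap B$ such that $P_i(y,\cdot)\geq-\eta$ on $[0,H]$ for $i\in I$ and on $[0,1/\eta]$ for $i\in J$. There is $\beta>0$ such that $\vol Q(H,H^{-\beta})\lesssim H^{-\min(q,2)}$.\qed
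\end{enumerate}
\end{LM}

\subsection{The general case}

We treat the blocks from the fastest to the slowest. Suppose that survival confines a coordinate of a fast block to size $1/L_{j-1}$. In a guard that contains it, this coordinate overtakes all slower blocks after a time of order $\log L_{j-1}=L_j$. The slower blocks must therefore keep the guard positive only until then. We record this by giving the guard \emph{level} $j$. Level $0$ means that no faster block occurs in the guard. A guard is \emph{discharged}, and has no level any more, once a faster block can keep it positive from the start.

\begin{algorithm}[ht]
\KwData{a real flow}
\KwResult{\textsc{Summable}, or an integer $r$}
$r\leftarrow0$; give every guard level $0$\;
\For{$a=1$ \KwTo $\nu$}{
 $I\leftarrow$ the guards of level $r$; $J\leftarrow$ the guards of level less than $r$\;
 $q\leftarrow q(E_a,I,J)$\;
 \If{$q>1$}{\Return \textsc{Summable}\;}
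 \ForEach{$i\in I\cup J$ with $g_i|_{E_a}\neq0$}{
  \eIf{$g_i$ vanishes on $Q(\infty)$}{give $i$ level $r+1$\;}{discharge $i$\;}
 }
 $r\leftarrow r+q$\;
}
\Return $r$\;
\caption{{\bf Order\_of\_Flow}\label{algo}}
\end{algorithm}

By Lemma~\ref{block}(a), the algorithm has only to distinguish $q=0$, $q=1$ and $q>1$. All its tests are thus first-order sentences over the reals. By Lemma~\ref{block}(b), a guard receives level $r+1$ only when $q=1$. Hence at the start of each round all levels are at most $r$.

\begin{thm}\label{correct}
If Algorithm~\ref{algo} returns \textsc{Summable}, the nest of the flow is summable. If it returns $r$, the nest has order $r$.\qed
\end{thm}

\begin{ex}\label{family}
For $m\geq1$, let $P_m$ have variables $x_j,y_j$, for $1\leq j\leq m$. Its update is $(x_j,y_j):=(m+1-j)\cdot(x_j-y_j,\,y_j)$, and its conditions are
\[
y_j>0\ \ (1\leq j\leq m),\qquad x_1>0,\qquad x_j+y_{j-1}>0\ \ (2\leq j\leq m).
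\]
Example~\ref{motiv} is $P_2$. The program is homogeneous, so we may omit $x_0$. Its eigenvalues are positive, so its flow has the same guards, and the $j$-th block has coordinates $(x_j,y_j)$.

Round $j$ starts with $r=j-1$, and the guard containing $x_j$ has level $j-1$. The set $Q(H)$ is given by $y_j\geq0$ and $x_j\geq Hy_j$. Thus $q=1$, the set $Q(\infty)$ spans the line $y_j=0$, and the guard $x_{j+1}+y_j$ receives level $j$. The algorithm returns $m$.\qed
\end{ex}

\section{Decidability Results for Affine Programs}\label{decid}

Here is the main result of this article.

\begin{thm}\label{main}
For every affine program with an admissible input density, exactly one of the following holds.\\
1) $\Ex[T]<\infty$.\\
2) The set $\NTw$ is non-empty and, if $r$ denotes its codimension in $\R^n$,
\[
s(k)\asymp\frac1{L_0\cdots L_{r-1}}\qquad\text{and}\qquad \Ex[\min(T,k)]\asymp L_r .
\]
The case does not depend on the admissible density. There is an algorithm that, given the program, decides which case holds and computes $r$ in the second. Every $r\geq0$ occurs.\qed
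\end{thm}

The value $r=0$ means that the program runs forever with positive probability. All other programs obey a common bound.

\begin{cor}\label{universal}
If an affine program terminates almost surely under an admissible density, then $s(k)=O(1/k)$. Hence $\Ex[T^p]<\infty$ for $0<p<1$.\qed
\end{cor}

\section{Averages over Integer Inputs}\label{ints}

Let $\Avg(M)$ be the mean of $T$ over $\Z^n\cap[-M,M]^n$. It is finite for all $M$ exactly when the program terminates on $\Z^n$. For homogeneous programs this is decidable, by (F6).

Theorem~\ref{main} does not immediately give $\Avg(M)$, since a thin cone can contain far more integer points than its volume suggests. We control such points with the following arithmetic version of Lemma~\ref{block}(a).

\begin{LM}\label{eigenform}
Suppose that a homogeneous program terminates on $\Z^n$ and that $T$ is unbounded on $\R^n$. Then there are an eigenvalue $\lambda$ of $A$, a non-zero row vector $\ell\in\Q(\lambda)^n$ with $\ell A=\lambda\ell$, and a constant $C$, such that $|\ell(x)|\leq C|x|/k$ for all $k\geq1$ and $x\in D_k$.\qed
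\end{LM}

\begin{thm}\label{integer}
Suppose that a homogeneous program terminates on $\Z^n$. In case 1 of Theorem~\ref{main}, $\Avg(M)=O(1)$. In case 2, we have $r\geq1$ and $\Avg(M)\asymp L_r(M)$. In particular, $\Avg(M)=O(\log M)$.\qed
\end{thm}

The programs $P_m$ realize every $r\geq1$. Homogeneity is needed: the average for $\textsf{while}\ (x>0)\ \{x:=x-1\}$ has order $M$.

\section{Tails and Higher Moments}\label{higher}

In this section the density is admissible and $\NTw\neq\emptyset$. This covers all homogeneous programs.

\begin{thm}\label{tails}
For an affine program with $\NTw\neq\emptyset$, there is a function $V$ definable in $\R_{\exp}$ such that $s(k)\asymp V(k)$. Exactly one of the following holds.\\
1) $T$ is bounded.\\
2) $s(k)=e^{-\alpha k+o(k)}$ for some $\alpha\in(0,\infty)$.\\
3) $s(k)=k^{-a+o(1)}$ for some $a\in[1,\infty)$.\\
4) $s(k)$ has a positive limit.\\
It is decidable whether case 3 holds, and whether case 4 holds. Hence it is decidable whether all moments of $T$ are finite.\qed
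\end{thm}

\begin{thm}\label{moments}
Assume Schanuel's conjecture. Given an affine program with $\NTw\neq\emptyset$ and a rational $p>0$, it is decidable whether $\Ex[T^p]<\infty$.\qed
\end{thm}

The next result shows that number theory cannot be avoided for the second moment, although it can for the first.

\begin{prop}\label{hard}
For $i=1,2$, let $1<\mu_i<\sigma_i$ be rational numbers and put $\theta_i=\log\mu_i/\log\sigma_i$. Consider the homogeneous program with conditions $x>0$, $y>0$, $z_i+y\pm w_i>0$ and update
\[
x:=x-y,\qquad z_i:=z_i/\sigma_i,\qquad w_i:=\mu_iw_i/\sigma_i\qquad(i=1,2).
\]
It terminates on every real input, and $s(k)\asymp k^{-1-\theta_1-\theta_2}$. Consequently, an algorithm deciding $\Ex[T^2]<\infty$ for homogeneous programs in six variables would decide whether $\theta_1=\theta_2$.\qed
\end{prop}

For $\mu_i=2$ and $\sigma_i=3$, the exponent is transcendental by the Gelfond--Schneider theorem. The equality $\theta_1=\theta_2$ is decidable under the four exponentials conjecture~\cite{Waldschmidt}. We know of no unconditional procedure for it.

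\section{Discussion}\label{discus}

The closest earlier work is the input data analysis of~\cite{RMM}, together with the decision procedures of~\cite{Tiwari,Braverman,OSW,HOW}. From these papers we take homogenization, the passage from $ANT$ values to non-terminating values, and the study of a guard through its dominant term. Averaging oscillating terms, as we do for Lemma~\ref{eigenform}, is also a standard device there. These methods describe the limit of the sets $D_k$. The average running time depends on the speed at which the limit is approached, and so on the times at which one term of a guard overtakes another. The levels in Algorithm~\ref{algo} keep track of those times.

Splitting a matrix into a rotation and a scaling, and applying o-minimality to the scaling, is the method of~\cite{ACOW,Karimov}. Theorem~\ref{toflow} starts from the same splitting. What it adds is that, for polyhedral conditions, the rotation can be removed at the cost of fixed linear maps and a bounded shift of time. This is why no Diophantine estimate on the rotation angles is needed.

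Worst-case bounds for triangular loops are computed in~\cite{HFG}. Whether the running time is bounded, which is case 1 of Theorem~\ref{tails}, is decided in~\cite{FGGL} for real spectra and is treated for linear constraint loops in~\cite{constraint}. Example~\ref{motiv} shows that the worst case does not determine the average. In~\cite{MG} the randomness lies in the choice of the update, and in~\cite{DDY} it is a Gaussian noise added at every step. The latter paper classifies the probability that an auto-regressive process stays positive in terms of its characteristic roots. Theorem~\ref{tails} is a counterpart for a deterministic update, a random initial state and several conditions.

Our results have limits. We prove no complexity bound and report no implementation. We do not compute the exponents $\alpha$ and $a$ unconditionally. We do not treat densities whose support only touches $\NTw$, nor the running time conditioned on termination when non-termination has positive probability.

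\section{Conclusion}\label{conclusion}

We showed that finiteness of the expected running time on an admissible random input is decidable for all affine programs with rational coefficients. When the expectation is infinite, it diverges like the $r$-th iterate of the logarithm, where $r$ is the codimension of the weak non-termination set. For homogeneous programs that terminate over the integers, the same $r$ gives the average over integer inputs. A classification of the integer averages of non-homogeneous programs remains open.

\appendix
\section{Appendix}

\subsection{Proofs of Section \ref{survival}}

\begin{proof}\textbf{[Proposition \ref{tocones}]}
For $x_0>0$, the point $(x_0y,x_0)$ lies in $C_k$ if and only if $y\in D_k$. Integrating over $x_0$ gives, for $p\geq0$,
\[
\int_{C_k\cap B}x_0^{\,p}=\frac1{n+1+p}\int_{D_k}(1+|y|^2)^{-(n+1+p)/2}\,dy .
\]
The case $p=1$ and the upper bound on $\varphi$ give the first claim. In particular $s(k)\lesssim v(k)$.

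Now let $\NTw\neq\emptyset$. Choose $z\in\NTw$ and $\delta>0$ such that $\varphi$ is bounded below on $z+\delta B$. Since $D_k$ is convex and contains $z$,
\[
\vol(D_k\cap(z+2^j\delta B))\leq2^{jn}\vol(D_k\cap(z+\delta B))\lesssim 2^{jn}s(k),
\]
uniformly in $j\geq0$. The case $p=0$, split into dyadic shells around $z$, gives $v(k)\lesssim\sum_j2^{-j(n+1)}2^{jn}s(k)\lesssim s(k)$.

Finally, a point $(x,0)\in C_\infty$ is the difference of the points $(x+z,1)$ and $(z,1)$ of $C_\infty$. So $C_\infty$ and $\NTw\times\{1\}$ have the same span, of dimension $\dim\NTw+1$.
\end{proof}

\begin{proof}\textbf{[Lemma \ref{transfer}]}
The inclusion $G(C_{k+k_0}\cap B)\subseteq\|G\|\,(C'_k\cap B)$ and its analogue for $G'$ give the two inequalities. They transfer summability. They also transfer condition 1 of Definition~\ref{kinds}, because $L_j(k+k_0)\sim L_j(k)$. Intersecting over $k$ gives $GC_\infty\subseteq C'_\infty$ and $G'C'_\infty\subseteq C_\infty$. So the two spans have the same dimension, and $G$ and $G'$ map each onto the other. This transfers conditions 2 and 3.
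\end{proof}

\subsection{Proofs of Section \ref{complex}}

\begin{proof}\textbf{[Lemma \ref{singular}]}
Let $A$ have size $d$. Write each vector as $x=y+z$, with $y\in\operatorname{Im}A^d$ and $z\in\ker A^d$. Choose a rational $\eps>0$ smaller than the absolute values of all non-zero eigenvalues. Put $\tilde A(y+z)=Ay+\eps z$. Let the rows of $\tilde F$ be the $fA^j$, for $f$ a row of $F$ and $0\leq j\leq d$. The new cone $\tilde C_k$ is defined by
\[
fA^{j+t}y+\eps^tfA^jz\geq0\qquad(0\leq j\leq d,\ 0\leq t\leq k).
\]
The conditions with $t=0$ and those with $j=d$ show that $\tilde C_k\subseteq C_k$.

Conversely, let $x\in C_{k+3d}$ and fix a row $f$. Put $a_t=fA^ty$ and $w_t=a_{t+d}+\dots+a_{t+2d-1}$. For $0\leq t\leq k+d$, the summands of $w_t$ are non-negative, so $w_t$ is the sum of their absolute values. The sequence $(a_t)$ satisfies a fixed recurrence of order at most $d$, all of whose roots exceed $\eps$ in absolute value. Running the recurrence backwards gives a constant $C$, independent of $x$ and $k$, with
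\[
|a_j|\leq C\eps^{-(t-j)}w_t\qquad(0\leq j\leq t\leq k+d).
\]
Choose $R\geq2C$ such that $G=1+R(A^d+\dots+A^{2d-1})$ is invertible. Note that $Gz=z$, and that $fA^jz\geq-a_j$ for $j\leq d$. For $j\leq d$ and $t\leq k$ we get
\[
fA^j\tilde A^tGx=a_{j+t}+Rw_{j+t}+\eps^tfA^jz\geq Rw_{j+t}-|a_{j+t}|-\eps^t|a_j|\geq0 .
\]
Thus $GC_{k+3d}\subseteq\tilde C_k$.
\end{proof}

\begin{proof}\textbf{[Theorem \ref{toflow}]}
Equivalence is transitive, so by Lemma~\ref{singular} we may assume that $A$ is invertible. Write $A=\Omega\Lambda e^N$, where $N$ is nilpotent and, on the complex generalized eigenspace of $\lambda$, the maps $\Omega$ and $\Lambda$ are the scalars $\lambda/|\lambda|$ and $|\lambda|$. Let $\pi$ be the spectral projection onto the sum of the generalized eigenspaces of the positive eigenvalues. The maps $\Omega,\Lambda,N,\pi$ lie in the commutative algebra $\R[A]$ and have computable algebraic entries. We have $\Omega\pi=\pi$, and the powers $\Omega^j$, $j\in\Z$, are bounded. Put $\Phi_t=\Lambda^te^{tN}\in\R[A]$.

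Choose a basis $R_1,\dots,R_h$, with algebraic entries, of the space $(1-\pi)\R[A]$. Let $\mathcal W$ consist of $\pi$ and all $\pi\pm R_l$. The blocks of the flow are the eigenspaces of $\Lambda$, the $\rho_a$ are its eigenvalues, and the guards are the forms $fW$, for $f$ a row of $F$ and $W\in\mathcal W$. Thus
\[
\Gamma_k=\{x:FW\Phi_tx\geq0\text{ for all }W\in\mathcal W,\ t\in[0,k]\}.
\]

Let $G'=\pi+\eta(1-\pi)$, with $\eta>0$. If $\eta$ is small, then for every $j$ the map $\Omega^jG'=\pi+\eta\,\Omega^j(1-\pi)$ is a convex combination of elements of $\mathcal W$. Since $A^jG'=\Omega^jG'\Phi_j$, we obtain $G'\Gamma_k\subseteq C_k$.

For the other inclusion, let $\chi$ be the minimal polynomial of $A$. Identify $\R[A]$ with the polynomials of degree less than $\deg\chi$. Let $\mathcal K\subset\R[A]$ be the closure of
\[
\{W\Phi_\tau\Omega^{-j}: W\in\mathcal W,\ \tau\in[0,1],\ j\geq0\}.
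\]
It is compact. Every $p\in\mathcal K$ satisfies $p(\lambda)\geq\min(1,\lambda)>0$ at each positive eigenvalue $\lambda$. So $p$ is positive near the roots of $\chi$ in $[0,\infty)$, and $p/\chi^2$ is bounded on the rest of $[0,\infty)$. Hence $p+R\chi^2$ is positive on $[0,\infty)$ for some $R>0$.

Fix $\gamma>0$ with $\chi(-\gamma)\neq0$. By (F3), the polynomial $(\gamma+X)^l(p+R\chi^2)$ has positive coefficients for some $l$. This remains true when $l$ is increased, and for all elements of $\mathcal K$ close to $p$. By compactness one value of $l$ serves all of $\mathcal K$, with $R$ depending on $p$.

Put $G=(\gamma+A)^l$, which is invertible, and $k_0=l+2\deg\chi$. For every $p\in\mathcal K$, the map $p(A)G$ is a non-negative combination of $1,A,\dots,A^{k_0}$. Write $t\in[0,k]$ as $j+\tau$, with $j=\lfloor t\rfloor$. Then $W\Phi_tG=(W\Phi_\tau\Omega^{-j})\,G\,A^j$ is a non-negative combination of $A^j,\dots,A^{j+k_0}$. Therefore $GC_{k+k_0}\subseteq\Gamma_k$.
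\end{proof}

\subsection{Proofs of Section \ref{order}}

We will use the following observation twice. If a subspace $U'$ is $N$-stable and $g_i|_{U'}\neq0$, then
\begin{equation}\label{lowernorm}
\inf_{t\in\R}\big\|g_ie^{tN}|_{U'}\big\|>0,
\end{equation}
because the square of this norm is a polynomial in $t$ without real zeros.

\begin{proof}\textbf{[Lemma \ref{block}]}
(a) Consider only the guards in $I\cup J$ that are non-zero on $U$. For each, let $d_i$ be maximal such that $\ell_i=g_iN^{d_i}|_U$ is non-zero. Then $\ell_i\circ N=0$ and, for $t\geq1$,
\[
d_i!\;t^{-d_i}P_i(y,t)=\ell_i(y)+O(|y|/t).
\]
Suppose that all $\ell_i$ are positive at some point. On a neighborhood $O$ of that point, all $P_i(\cdot,t)$ are positive for $t\geq t_0$. A small multiple of $e^{t_0N}O$ then lies in $Q(\infty)$, and $q=0$.

Since $q>0$, (F2) gives a relation $\sum c_i\ell_i=0$ with $c_i\geq0$, not all zero. Let $\ell$ be one of the $\ell_i$ with $c_i>0$. The hypothesis on $y$ and $t$ gives $\ell_i(y)\geq-C'/t$ for all $i$. The relation then bounds $\ell(y)$ from above as well. Taking $t=H$, we see that $Q(H)$ lies in a slab of width $O(1/H)$. So $q\geq1$.

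(b) If $q=1$, then $Q(\infty)\subseteq\ker\ell$ by (a). By compactness, a form vanishing on $Q(\infty)$ tends to $0$ uniformly on $Q(H)$. If such a form were non-zero (for $q=0$), or independent of $\ell$ (for $q=1$), we would have $\vol Q(H)=o(H^{-q})$. This proves the claim on $U'$, which is therefore $N$-stable.

Choose $y^*$ in the interior of $Q(\infty)$ relative to $U'$. For some $\delta>0$ we have $P_i(y^*,t)\geq\delta\|g_ie^{tN}|_{U'}\|$ for all $t\geq0$ and $i\in I\cup J$. By \eqref{lowernorm}, this is bounded below by a positive constant when $g_i|_{U'}\neq0$. For $q=0$, take $Y(H)=y^*+Q(H)$. For $q=1$, take
\[
Y(H)=y^*+\{y\in Q(H):|\ell(y)|\geq c'/H\},
\]
with $c'>0$ so small that at most half of the volume is removed. The first bound on $P_i$ follows by linearity. In the second case, $g_i|_U=\gamma_i\ell$ with $\gamma_i\neq0$. Then $P_i(y^*+y,t)=\gamma_i\ell(y)$ is non-negative, and so it is at least $|\gamma_i|c'/H$.

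(c) For fixed $H$, the compact sets $Q(H,\eta)$ decrease to $Q(H)$ as $\eta\to0$. So for small $\eta$ they lie within distance $H^{-2}$ of $Q(H)$. The supremum of the $\eta\in(0,1]$ with this property is a positive semi-algebraic function of $H$. By (F4) it eventually exceeds some $H^{-\beta}$. By (F1), $\vol Q(H,H^{-\beta})\leq\vol Q(H)+O(H^{-2})$.
\end{proof}

\begin{proof}\textbf{[Theorem \ref{correct}]}
Put $K_k=\Gamma_k\cap B$ and $d=\dim E$. Throughout, $k$ is large.

\smallskip
\noindent\emph{Step 1: upper bounds.} We show that the following holds at the start of round $a$, with the current value of $r$ and the current levels.
\begin{itemize}
\item[(U1)] There are non-zero forms $\ell_0,\dots,\ell_{r-1}$, on distinct blocks among $E_1,\dots,E_{a-1}$, with $|\ell_j|\lesssim1/L_j$ on $K_k$.
\item[(U2)] Let $i$ have level $j$, and let $a'<a$. If $j=0$, then $g_i|_{E_{a'}}=0$. If $j\geq1$, then $|P_i(x_{a'},t)|\lesssim1/L_{j-1}$, uniformly for $x\in K_k$ and $t\geq0$.
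\end{itemize}
For $a=1$ there is nothing to prove. Assume (U1) and (U2) at the start of round $a$. We claim that there are $C>0$ and $\delta\in(0,1)$ such that, for $x\in K_k$ and every guard $i$ of level $j$,
\begin{equation}\label{key}
P_i(x_a,t)\geq-Ce^{-\delta t}\qquad(0\leq t\leq\delta L_j).
\end{equation}
Indeed, $u_i(x,t)\geq0$ gives $P_i(x_a,t)\geq-\sum_{a'\neq a}(\rho_{a'}/\rho_a)^t|P_i(x_{a'},t)|$. The terms with $a'>a$ decay exponentially in $t$. The terms with $a'<a$ vanish if $j=0$. If $j\geq1$, they are $O((\rho_1/\rho_a)^te^{-t/\delta})$, because $1/L_{j-1}=e^{-L_j}\leq e^{-t/\delta}$. For small $\delta$ this proves \eqref{key}.

\emph{Case $q=0$.} Every guard that keeps a level vanishes on $E_a$. So (U1) and (U2) persist.

\emph{Case $q=1$.} All levels are at most $r$, so \eqref{key} holds at $t=\delta L_r$ for all $i\in I\cup J$. Lemma~\ref{block}(a) gives $|\ell(x_a)|\lesssim1/L_r$, and we put $\ell_r=\ell$. A guard that is not discharged either vanishes on $E_a$ and keeps its level, or is a multiple of $\ell$ on $E_a$ and receives level $r+1$. In the latter case $P_i(x_a,t)$ is a constant multiple of $\ell(x_a)$, and the bounds on the earlier blocks are stronger than $O(1/L_r)$. So (U1) and (U2) persist.

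\emph{Case $q>1$.} Put
\[
H=\delta L_r/2,\qquad\tau=(\log H)^2,\qquad\kappa=\|e^{\tau N}\|,\qquad y=e^{\tau N}x_a/\kappa .
\]
We have $1\leq\kappa\lesssim\tau^d$. Let $\beta$ be as in Lemma~\ref{block}(c). For a guard of level $j$, \eqref{key} gives
\[
P_i(y,t)\geq-Ce^{-\delta\tau}\geq-H^{-\beta}\qquad(0\leq t\leq\delta L_j-\tau).
\]
This interval contains $[0,H]$ if $j=r$. It contains $[0,H^\beta]$ if $j<r$, since then $L_j\geq e^{L_r}$. Thus $y\in Q(H,H^{-\beta})$. The map $e^{\tau N}$ preserves volume on $E_a$. So the projection of $K_k$ on $E_a$ has volume $O(\kappa^dH^{-\min(q,2)})$, which is $O(L_r^{-1-\eta})$ for some $\eta>0$. Since $K_k$ lies in the product of its projections, (U1) gives
\[
v(k)\lesssim\frac1{L_0\cdots L_{r-1}L_r^{1+\eta}} .
\]
This is summable, which proves the first statement of the theorem.

From now on, the algorithm returns an integer. Then (U1), after the last round, gives $v(k)\lesssim1/(L_0\cdots L_{r-1})$.

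\smallskip
\noindent\emph{Step 2: the lower bound.} We show that the following holds at the end of round $a$, with the current value of $r$ and the current levels. There are $c>0$ and uniformly bounded sets $X_k\subset E_1\oplus\dots\oplus E_a$, with $\vol X_k\gtrsim1/(L_0\cdots L_{r-1})$, such that for $x\in X_k$ and $t\in[0,k]$,
\begin{equation}\label{inv}
u_i(x,t)\geq
\begin{cases}
c\,\rho_a^t&\text{if $i$ is discharged},\\
c\,\rho_a^t/L_{j-1}&\text{if $i$ has level }j\geq1,\\
0&\text{if $i$ has level }0.
\end{cases}
\end{equation}
For $a=1$, take $X_k=Y(k)$ from Lemma~\ref{block}(b).

Let $a>1$, and let $r$, $c$, $X_k$ and the levels be those at the end of round $a-1$. Put $\sigma=\rho_{a-1}/\rho_a>1$. For $y\in E_a\cap2B$ we have $|P_i(y,t)|\leq C(1+t)^d$. Choose $\eps\in(0,1]$ such that $\eps C(1+t)^d\leq c\sigma^t/2$ for all $t\geq0$. Put $R=\max(1,2/\log\sigma)$. For $1\leq j\leq r$ and $t\geq RL_j$ we have $\sigma^{t/2}\geq L_{j-1}$, and hence
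\begin{equation}\label{late}
c\sigma^t/L_{j-1}\geq c\sigma^{t/2}\geq1+C(1+t)^d .
\end{equation}
The new set is $X_k+\eps Y(RL_r)$. Its volume is $\gtrsim L_r^{-q}\vol X_k$, as required. At a point $x+\eps y$ of this set,
\[
u_i(x+\eps y,t)=u_i(x,t)+\eps\rho_a^tP_i(y,t).
\]
We check \eqref{inv}, with a smaller constant, for each kind of guard.
\begin{itemize}
\item If $i$ was already discharged, the sum is at least $c\rho_a^t/2$, by the choice of $\eps$.
\item If $i$ has a level and $g_i|_{E_a}=0$, then neither the level nor the value changes.
\item Let $i$ have level $j$, with $g_i|_{E_a}\neq0$. Suppose first that $t\leq RL_j$, which is automatic if $j=0$. Then $t$ is in the window of $i$, and $u_i(x,t)\geq0$. By Lemma~\ref{block}(b), the sum is $\gtrsim\rho_a^t$ if $i$ is now discharged, and $\gtrsim\rho_a^t/L_r$ if it now receives level $r+1$. If instead $t>RL_j$, then $j\geq1$, and the sum is at least $\rho_a^t$ by \eqref{late}.
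\end{itemize}
This completes the induction. After the last round, $X_k$ is a uniformly bounded subset of $\Gamma_k$. Hence $v(k)\asymp1/(L_0\cdots L_{r-1})$.

\smallskip
\noindent\emph{Step 3: the limit.} The forms $\ell_0,\dots,\ell_{r-1}$ of (U1) are independent and vanish on $\Gamma_\infty$. A further independent form vanishing on $\Gamma_\infty$ would tend to $0$ uniformly on $K_k$. We would then have $v(k)=o(1/(L_0\cdots L_{r-1}))$, contrary to Step 2. So $\Gamma_\infty$ spans $\bigcap_j\ker\ell_j$. This gives condition 2 of Definition~\ref{kinds}, and (U1) gives condition 3.
\end{proof}

\subsection{Proofs of Section \ref{decid}}

\begin{proof}\textbf{[Theorem \ref{main}]}
If the program is degenerate, we are in case 1. Otherwise apply Theorem~\ref{toflow} to $(A',F')$ and run Algorithm~\ref{algo}. By Theorem~\ref{correct} and Lemma~\ref{transfer}, the answer is valid for the nest $(C_k)$ of $(A',F')$. If the nest is summable, Proposition~\ref{tocones} gives case 1. If it has order $r$, we decide by (F6) whether $\NTw$ is empty.

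Suppose that $\NTw=\emptyset$. Then the form $x_0$ vanishes on $C_\infty$. So $r\geq1$, and $x_0\lesssim1/L_{r-1}$ on $C_k\cap B$. Proposition~\ref{tocones} gives $s(k)\lesssim1/(L_0\cdots L_{r-2}L_{r-1}^2)$. This is summable, and we are in case 1.

Suppose that $\NTw\neq\emptyset$. By Proposition~\ref{tocones}, it has codimension $r$, and $s(k)\asymp1/(L_0\cdots L_{r-1})$. This function is the derivative of $L_r$. Summing gives $\Ex[\min(T,k)]\asymp L_r$, and we are in case 2.

The procedure does not refer to the density. The program $\textsf{while}\ (x>0)\ \{x:=x\}$ has $r=0$, and Example~\ref{family} gives all $r\geq1$.
\end{proof}

\begin{proof}\textbf{[Corollary \ref{universal}]}
In case 1, the sequence $s(k)$ is non-increasing and summable, so it is $o(1/k)$. In case 2, almost sure termination forces $r\geq1$. Finally, $\Ex[T^p]$ is finite if and only if $\sum_{k\geq1} k^{p-1}s(k)$ is.
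\end{proof}

\subsection{Proofs of Section \ref{ints}}

Multiplying $A$ by a positive integer does not change the running time of a homogeneous program. So we assume that $A$ has integer entries.

\begin{proof}\textbf{[Lemma \ref{eigenform}]}
Let $\pi_\lambda$ be the spectral projection for $\lambda$; its entries lie in $\Q(\lambda)$. For a row $f_i$ of $F$ and an integer $t\geq n$,
\[
f_iA^t=\sum_{\lambda\neq0}\ \sum_{d<n}\binom td\lambda^t\,f_i\pi_\lambda(A/\lambda-1)^d .
\]
Since $T$ is unbounded, the program is non-degenerate, and one of the rows $f_i\pi_\lambda(A/\lambda-1)^d$ is non-zero. Let $(\rho_i,d_i)$ be the lexicographically largest pair $(|\lambda|,d)$ for which this happens. For $|\lambda|=\rho_i$ put $\ell_{i,\lambda}=f_i\pi_\lambda(A/\lambda-1)^{d_i}$, which we take to be $0$ if $\lambda$ is not an eigenvalue. By maximality, $\ell_{i,\lambda}A=\lambda\ell_{i,\lambda}$. Moreover,
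\begin{equation}\label{lead}
\frac{f_iA^tx}{\binom t{d_i}\rho_i^t}=\sum_{|\lambda|=\rho_i}(\lambda/\rho_i)^t\,\ell_{i,\lambda}(x)+O(|x|/t).
\end{equation}
Let $x\in D_k$, with $k$ large. The left side is non-negative for the integers $t\in[k/2,k]$. Average it over these $t$, once as it stands and once multiplied by $(\lambda/\rho_i)^{-t}$. The first average bounds the absolute value of the second. For fixed $\zeta\neq1$ of absolute value $1$, the average of $\zeta^t$ is $O(1/k)$. Hence
\[
|\ell_{i,\lambda}(x)|\leq\ell_{i,\rho_i}(x)+O(|x|/k)\qquad(|\lambda|=\rho_i).
\]
If some $\ell_{i,\rho_i}$ is zero, take for $\ell$ a non-zero $\ell_{i,\lambda}$ with the same $i$. Suppose next that they are all non-zero and satisfy a non-trivial relation with non-negative coefficients. Each of them is at least $-O(|x|/k)$ on $D_k$, so any one that occurs in the relation can serve as $\ell$. In both cases, enlarging $C$ takes care of small $k$.

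By (F2), the only other possibility is that all $\ell_{i,\rho_i}$ are positive at some point. Project this point on the generalized eigenspaces of the positive eigenvalues. This keeps the values of the $\ell_{i,\rho_i}$ and annihilates the other $\ell_{i,\lambda}$. So the open cone defined by $\ell_{i,\rho_i}(x)>\sum_{\lambda\neq\rho_i}|\ell_{i,\lambda}(x)|$, for all $i$, is non-empty. It contains an integer point, which is $ANT$ by \eqref{lead}. One of its iterates is a non-terminating integer input, a contradiction.
\end{proof}

\begin{proof}\textbf{[Theorem \ref{integer}]}
The result is clear if $T$ is bounded. Otherwise take $\lambda$ and $\ell$ from Lemma~\ref{eigenform}, and scale $\ell$ so that its entries are algebraic integers. Let $e$ be the degree of $\lambda$. We use the uniform density on $[-1,1]^n$, so that $\vol(D_k\cap[-1,1]^n)=2^ns(k)$. The bound on $\ell$ gives $s(k)=O(1/k)$, which excludes $r=0$. Put
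\[
X_k=\{x\in\Z^n\cap[-M,M]^n\cap D_k:\ \ell(x)\neq0\}.
\]
All constants below are independent of both $k$ and $M$. Recall that an affine subspace of dimension $j$ contains at most $(2M+1)^j$ integer points of $[-M,M]^n$.

\smallskip
\noindent\emph{Step 1: the values of $\ell$.} The difference of two distinct values of $\ell$ on $\Z^n\cap[-M,M]^n$ is a non-zero algebraic integer whose conjugates are $O(M)$. Its norm is at least $1$ in absolute value. So the values, including $0$, are at mutual distance $\gtrsim M^{1-e}$ if $\lambda$ is real, and $\gtrsim M^{1-e/2}$ if it is not. The values on $X_k$ are non-zero and lie in an interval, respectively a disc, of radius $O(M/k)$ around $0$. Their number is $O(M^e/k)$, respectively $O(M^e/k^2)$. In both cases
\begin{equation}\label{values}
\#\ell(X_k)\leq CM^e/k\qquad(k\geq1).
\end{equation}
In particular $X_k$ is empty for $k>CM^e$.

Since $\ell A=\lambda\ell$, the image under $\ell$ of an $A$-stable subspace $W\subseteq\Q^n$ is $\{0\}$ or $\Q(\lambda)$. In the second case the fibers of $\ell|_W$ have dimension $\dim W-e$. With \eqref{values}, this gives
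\begin{equation}\label{inW}
\#(X_k\cap W)\lesssim M^{\dim W}/k ,
\end{equation}
uniformly in $W$.

\smallskip
\noindent\emph{Step 2: a first bound.} We claim that the sum of $T$ over $\Z^n\cap[-M,M]^n$ is $O(M^n\log M)$, for every homogeneous program that terminates on $\Z^n$. We use induction on $n$; the case of bounded $T$, which includes $n=0$, is trivial. By \eqref{inW} with $W=\Q^n$, the inputs with $\ell(x)\neq0$ contribute at most $\sum_{k\geq0}\#X_k\lesssim M^n\log M$. The other integer inputs form an $A$-stable lattice of rank less than $n$. In a basis of this lattice, the induction hypothesis bounds their contribution by $O(M^{n-1}\log M)$.

\smallskip
\noindent\emph{Step 3: the sharp upper bound.} Let $k\geq n$. Let $W$ be the rational span of the vectors $A^jx$, for $x\in X_k$ and $0\leq j<n$. It is $A$-stable, by the Cayley--Hamilton theorem, and it contains $X_k$. If $W\neq\Q^n$, then $\#X_k\lesssim M^{n-1}/k$ by \eqref{inW}.

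Suppose that $W=\Q^n$. The vectors $A^jx$ and $0$ are integer points of the convex set $K=D_{k-n}\cap[-C'M,C'M]^n$, for a fixed $C'$. They do not lie in an affine hyperplane, so $\vol K\geq1/n!$. By (F5), $\#X_k\lesssim\vol K\lesssim M^ns(k-n)$.

Sum over $k\leq CM^e$, and add the contribution of the inputs with $\ell(x)=0$ from Step 2. We obtain
\[
\Avg(M)\lesssim1+\sum_{k\leq CM^e}s(k).
\]
This is $O(1)$ in case 1. In case 2 it is $O(L_r(CM^e))$, which is $O(L_r(M))$ because $r\geq1$.

\smallskip
\noindent\emph{Step 4: the lower bound in case 2.} Here $s(k)\gtrsim k^{-2}$. Let $1\leq k\leq M^{1/3}$, with $M$ large. By (F1), the set $K=D_k\cap[-M,M]^n$ contains a ball $z+2\sqrt n\,B$. Let $K'=(z+K)/2$. By convexity, $K'+\sqrt n\,B\subseteq K$. So the integer points nearest to the points of $K'$ are interior to $K$, and they satisfy $T>k$. The unit cubes around them cover $K'$, so their number is at least $\vol K'=M^ns(k)$. Hence $\Avg(M)\gtrsim\sum_{1\leq k\leq M^{1/3}}s(k)\asymp L_r(M)$.
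\end{proof}

\subsection{Proofs of Section \ref{higher}}

\begin{proof}\textbf{[Theorem \ref{tails}]}
A degenerate program is in case 1, with $V=0$. Otherwise take the flow given by Theorem~\ref{toflow} for $(A',F')$. For real $k\geq0$, let $V(k)$ be the largest volume of a simplex in $K_k=\Gamma_k\cap B$. This function is non-increasing, and we can write a formula that defines it in $\R_{\exp}$ without parameters. By (F1), Proposition~\ref{tocones} and Lemma~\ref{transfer},
\begin{equation}\label{sandwich}
V(k+k_0)\lesssim s(k)\lesssim V(k-k_0).
\end{equation}

\smallskip
\noindent\emph{Step 1: a gap.} Let $I_a$ be the set of guards that are non-zero on $E_a$ and vanish on $E_1,\dots,E_{a-1}$. Put $q_a=q(E_a,I_a,\emptyset)$, and denote the corresponding sets by $Q_a(H)$.

Suppose that all $q_a$ are finite. By (F1) there is $\beta$ such that, for large $k$, each $Q_a(k)$ contains a ball of radius $2k^{-\beta}$. Let $Y_a$ be the concentric ball of half this radius. By \eqref{lowernorm}, $P_i(y,t)\geq ck^{-\beta}$ for $y\in Y_a$, $i\in I_a$ and $t\in[0,k]$. Take $x=\sum_ak^{-(\beta+1)a}y_a$ with $y_a\in Y_a$. For $i\in I_a$, $t\in[0,k]$ and large $k$,
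\[
u_i(x,t)\geq\rho_a^t\,k^{-(\beta+1)a}\big(ck^{-\beta}-Ck^{-\beta-1}\big)\geq0 .
\]
These points therefore lie in $K_k$, and $V(k)$ is bounded below by a power of $k$.

Suppose instead that $q_a=\infty$ for some $a$. Then, for a fixed finite $H$, the set $Q_a(H)$ lies in the kernel of a non-zero form $\ell$ on $E_a$. Let $\psi(y)$ be the maximum of $0$ and of the numbers $-P_i(y,t)$, for $i\in I_a$ and $t\in[0,H]$. By (F4), $|\ell|\leq C\psi^\gamma$ on $E_a\cap B$. For $x\in K_k$, put $y=e^{(k-H)N}x_a/\kappa$, where $\kappa=\|e^{(k-H)N}\|$ is polynomially bounded in $k$. The guards of $I_a$ involve no block faster than $E_a$. So the conditions at times in $[k-H,k]$ give $\psi(y)\lesssim e^{-\delta k}$ for some $\delta>0$. Thus $y$ lies in a slab of exponentially small width. It follows that the projection of $K_k$ on $E_a$ has exponentially small volume, and $V(k)$ is exponentially small.

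\smallskip
\noindent\emph{Step 2: the exponents.} If $T$ is bounded, then $s$ and $V$ are eventually zero. Suppose that $T$ is unbounded. Then the open sets $\{T>k\}$ are non-empty, so the cones $C_k$ of $(A',F')$ have non-empty interior. The polytope $C_k\cap[-1,1]^{n+1}$ is defined by integer inequalities with coefficients $e^{O(k)}$. By Cramer's rule, each vertex has a common denominator $e^{O(k)}$. A simplex on $n+2$ affinely independent vertices has volume at least $e^{-O(k)}$. Hence $s(k)$ and $V(k)$ are at least $e^{-O(k)}$.

By (F7), the functions
\[
\frac{V(k+1)}{V(k)},\qquad-\frac{\log V(k)}k,\qquad-\frac{\log V(k)}{\log k}
\]
have limits, possibly infinite. The first limit is positive, since otherwise $V$ would decay faster than every exponential. So \eqref{sandwich} gives $s\asymp V$.

If some $q_a$ is infinite, the second limit lies in $(0,\infty)$, and we are in case 2. If all $q_a$ are finite, the third limit is finite. Then either we are in case 4, or $s(k)\to0$ and that limit is at least $1$ by Corollary~\ref{universal}.

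Thus one of cases 3 and 4 holds exactly when all $q_a$ are finite, which is decidable. Case 4 is case 2 of Theorem~\ref{main} with $r=0$. All moments are finite exactly in cases 1 and 2.
\end{proof}

\begin{proof}\textbf{[Theorem \ref{moments}]}
We may assume that the program is non-degenerate. Let $V$ be as above and put $f(t)=t^{p-1}V(t)$. By \eqref{sandwich} and the monotonicity of $V$, the moment $\Ex[T^p]$ is finite if and only if $f$ is integrable at infinity. For $j\geq1$, consider the following sentences of $\R_{\exp}$, where $L_j'$ is the derivative of $L_j$:
\[
\mathrm{Div}_j:\ f\geq L_j'\ \text{ eventually},\qquad\mathrm{Conv}_j:\ f\leq L_j'/L_j^2\ \text{ eventually}.
\]
The first implies divergence and the second implies convergence. Under Schanuel's conjecture we can test them one after the other, by (F7). It remains to show that one of them is true.

This is clear if $f$ is eventually zero. Otherwise $f$ is positive and continuous from some $t_0$ on. Put $h(t)=\int_{t_0}^tf$ if the integral diverges, and $h(t)=1/\int_t^\infty f$ if it converges. The function $h$ increases strictly to infinity and is definable in the Pfaffian closure. Its inverse is eventually bounded by an iterate of $\exp$. So $h\geq L_{j-1}$ eventually, for some $j\geq1$.

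In the divergent case, suppose that $\mathrm{Div}_j$ fails. By o-minimality, $f<L_j'$ eventually, so $h\leq L_j+O(1)$. In the convergent case, suppose that $\mathrm{Conv}_j$ fails. Then $f>L_j'/L_j^2$ eventually, so $h\leq L_j$ eventually. Both conclusions contradict $h\geq L_{j-1}$.
\end{proof}

\begin{proof}\textbf{[Proposition \ref{hard}]}
By Proposition~\ref{tocones} we may use the uniform density on $[-1,1]^6$. We have $T>k$ if and only if $y>0$, $x>ky$, and
\[
|w_i|<z_i\mu_i^{-t}+y(\sigma_i/\mu_i)^t\qquad(i=1,2,\ t=0,\dots,k).
\]
The first two conditions show that the program always terminates. In the cube they force $y<1/k$. Taking $t=\lceil\log k/\log\sigma_i\rceil$ then gives $|w_i|\lesssim k^{-\theta_i}$. This proves the upper bound.

For the lower bound, take $x,z_i\in[1/2,1]$ and $y\in[1/(8k),1/(4k)]$. For positive $\xi,\zeta$ we have $\xi+\zeta\geq\xi^{1-\theta_i}\zeta^{\theta_i}$. Since $\sigma_i^{\theta_i}=\mu_i$, the right side above is at least $z_i^{1-\theta_i}y^{\theta_i}\gtrsim k^{-\theta_i}$ for every $t$. Hence $s(k)\asymp k^{-1-\theta_1-\theta_2}$.

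So $\Ex[T^2]<\infty$ if and only if $\theta_1+\theta_2>1$. Replacing $\mu_2$ by $\sigma_2/\mu_2$ turns $\theta_2$ into $1-\theta_2$, and the condition into $\theta_1>\theta_2$. A second test, with the indices exchanged, decides whether $\theta_1=\theta_2$.
\end{proof}

\end{document}
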